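# Dimension and Marginal Likelihood of Embedded Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

An embedded Bayesian network classifier (EBNC) is the family of conditional distributions $p(y|\mathbf x)$ determined by a discrete Bayesian network. Heckerman and Meek approximate its marginal likelihood by arguing that its log odds form a linear manifold. We show that this can fail with three or more classes, and we give the exact dimension of every EBNC as the value of a minimum cut. With this dimension, the Bayesian information criterion holds at almost every distribution. For two classes, we determine the log marginal likelihood up to $O_p(1)$ for every structure, every Dirichlet prior, and every distribution in the model. For three classes, we show that four-node networks already realize the real log canonical threshold of every system of real polynomials, up to an integer shift.

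## 1 Introduction

A Bayesian network for a class variable $Y$ and inputs $\mathbf X$ determines a family of conditional distributions $p(y|\mathbf x)$. Heckerman and Meek (1997) call this family an *embedded Bayesian network classifier*, or EBNC, and use it as a local model inside a larger network. Their Theorem 1 states that its log odds form a linear manifold. Their Theorem 2 deduces a Laplace approximation to the marginal likelihood, which leads to the Bayesian information criterion (BIC). The argument sets aside parameter values with extra independencies, although these arise whenever a structure with superfluous arcs is scored.

Related work has treated special structures. Roos et al. (2005) give a graphical condition under which the family equals a logistic regression model. Varando et al. (2015, 2018) describe linear spaces that contain the two-class log odds. Kontkanen et al. (2001) use an exact marginal likelihood that is available when $Y$ has no children. For singular models in general, Watanabe (2009) obtains expansions of the form

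$$\log M_N=\hat L-\frac\beta2\log N+(\mu-1)\log\log N+O_p(1),\tag{1}$$

where $M_N$ is the marginal likelihood of $N$ cases and $\hat L$ is the maximized log likelihood. The pair $(\beta,\mu)$ must be found model by model, as Rusakov and Geiger (2005) do for a naive Bayes model with a hidden class. BIC is the assertion that $\beta$ is the dimension and $\mu=1$.

In Section 2 we set up the model. In Section 3, we give a counterexample to the linear-manifold theorem and find the dimension of every EBNC. In Section 4, we prove the Laplace and BIC approximations with this dimension. In Section 5, we prove our main result, a formula for $(\beta,\mu)$ at every distribution of every two-class EBNC. In Section 6, we show that the same problem for three classes contains the corresponding problem for arbitrary polynomials. In Section 7, we compute the dimension in polynomial time.

Two limitations should be noted. We assume complete data in which every input configuration has positive probability. Also, the formula of Section 5 is a finite minimization that may have exponentially many terms, although we reduce its leading coefficient to a minimum cut in the case needed for feature selection.

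We write $f\lesssim g$ if $f$ is at most a constant times $g$, and $f\asymp g$ if also $g\lesssim f$. Constants may depend on the network, the prior, and the true distribution. For vectors, $|\cdot|$ is the maximum norm.

## 2 The Log Odds of an EBNC

Let $Y$ have states $1,\dots,K$, where $K\ge2$, and let $X_i$ have $r_i\ge2$ states. Let $P$ and $C$ index the parents and the children of $Y$. For $i\in C$, a *context* is a configuration $a$ of the parents of $X_i$ other than $Y$. Let $F_i$ consist of $i$ and the indices of these parents. Let $q_i$ be the number of contexts, and put $D_i=(r_i-1)q_i$. We call each probability vector $\theta_i(\cdot|a,y)$ a *column*. All probabilities are strictly positive.

For $y=2,\dots,K$, the log odds are

$$\lambda_y(\mathbf x)=\log\frac{p(y|\mathbf x)}{p(1|\mathbf x)}=\log\frac{\theta(y|\mathbf x_P)}{\theta(1|\mathbf x_P)}+\sum_{i\in C}\log\frac{\theta_i(x_i|a_i,y)}{\theta_i(x_i|a_i,1)},\tag{2}$$

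where $a_i$ is the context of $X_i$ in $\mathbf x$. Let $\Lambda$ be the image of the mapping $\theta\mapsto\lambda$. The odds are rational in $\theta$, so $\exp\Lambda$ is semialgebraic. Its dimension $d$ is the largest rank of the Jacobian of the mapping (Bochnak et al., 1998).

For $S\subseteq C$, let $H(S)$ be the space spanned by the functions of $\mathbf x_P$ and the functions of $\mathbf x_{F_i}$, $i\in S$. Let $\mathcal U(S)$ be the family of sets contained in $P$ or in one of these $F_i$. Products of indicators of non-initial states of the variables in a set $U\in\mathcal U(S)$ form a basis. Hence

$$h(S)\equiv\dim H(S)=\sum_{U\in\mathcal U(S)}\prod_{j\in U}(r_j-1).\tag{3}$$

## 3 The Dimension for Any Number of Classes

Our running example has arcs from $Y$ to $X_1,X_2,X_3$, and from $X_1$ and $X_2$ to $X_3$. Take $K=3$, $r_1=r_2=4$, and $r_3=2$. The terms of Equation 2 for $Y$, $X_1$, and $X_2$ lie in a space of dimension $2\cdot7=14$. The table of $X_3$ has $3\cdot16=48$ free parameters. Thus $d\le62$. Yet, as we show below, the affine span of $\Lambda$ has dimension $64$. So $\Lambda$ is not a linear manifold, even after a null set of parameters is discarded.

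The step that fails in the argument of Heckerman and Meek is the claim that the log ratios in Equation 2 fill an open set. A context supplies $(K-1)r_i$ log ratios from $K(r_i-1)$ parameters, which are too few when $r_i<K$. Evans and Didelez (2015) exploit a related effect to recover a joint distribution from a conditional one.

To find the correct dimension, we use Rado's (1942) theorem in its deficiency form. If $E_\omega$, $\omega\in\Omega$, are finitely many subspaces of a finite-dimensional space, then the largest rank of a family with one vector from each $E_\omega$ is

$$\min_{T\subseteq\Omega}\Big(|\Omega\setminus T|+\dim\sum_{\omega\in T}E_\omega\Big).$$

**Lemma 1** *Let $A_\omega:\mathbb R^{r_\omega}\to V$, $\omega\in\Omega$, be finitely many linear maps into a finite-dimensional space, and let $V_0\subseteq V$ be a subspace. Put*

$$g(T)=\sum_{\omega\in T}(r_\omega-1)+\dim\Big(V_0+\sum_{\omega\notin T}\operatorname{im}A_\omega\Big).$$

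*The largest dimension of $V_0+\sum_\omega A_\omega(\theta_\omega^\perp)$, over positive probability vectors $\theta_\omega$, is $\min_Tg(T)$. It is attained almost everywhere. Some minimizer $T$ is invariant under every permutation of $\Omega$ that preserves $g$.*

**Proof:** Passing to a quotient, we may take $V_0=0$. Let $W=\{(\xi_\omega):\sum A_\omega\xi_\omega=0\}$, and let $W_T$ consist of its members with $\xi_\omega=0$ for $\omega\in T$. Let $E_\omega$ be the space of linear forms on $W$ that depend only on $\xi_\omega$. Then $\dim\sum_{\omega\in T}E_\omega=\dim W-\dim W_T$.

By Rado's theorem, the least dimension of $W\cap\prod\theta_\omega^\perp$, over all real vectors $\theta_\omega$, is $\max_T(\dim W_T-|\Omega\setminus T|)$. It is attained off the zero set of a nonzero polynomial, and hence, by scaling, at almost all probability vectors. We also have

$$\dim W_T=\sum_{\omega\notin T}r_\omega-\dim\sum_{\omega\notin T}\operatorname{im}A_\omega.$$

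Subtracting the least kernel dimension from $\sum_\omega(r_\omega-1)$ therefore gives $\min g$.

The function $g$ is submodular, so a union of minimizers is a minimizer. The largest minimizer is unique, and therefore invariant. □

**Theorem 1** *The dimension of an EBNC is*

$$d=\min_{S\subseteq C}\Big\{(K-1)h(S)+K\sum_{i\in C\setminus S}D_i\Big\}.\tag{4}$$

*The affine span of $\Lambda$ is $H(C)^{K-1}$. Hence $\Lambda$ has nonempty interior in its span if and only if $S=C$ attains the minimum.*

**Proof:** The first term of Equation 2 ranges freely over $V_0=H(\emptyset)^{K-1}$. Each column $\omega=(i,a,y)$ contributes $A_\omega\log\theta_\omega$ for a linear map $A_\omega$. The logarithms of probability vectors form the hypersurface $\sum_xe^{\xi_x}=1$. This hypersurface affinely spans $\mathbb R^{r_i}$, which gives the span of $\Lambda$. Its tangent space at $\log\theta_\omega$ is $\theta_\omega^\perp$, so Lemma 1 gives $d=\min g$.

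Regard $\lambda$ as a function of $(y,\mathbf x)$ modulo functions of $\mathbf x$. Relabeling the states of any variable, including $Y$, is then a linear automorphism. It preserves $V_0$, and it permutes the spaces $\operatorname{im}A_\omega$ as it permutes the columns. Thus it preserves $g$.

The columns of each child form one orbit under these relabelings. So some minimizer $T$ consists of all columns of the children outside a set $S$. For such a set, $g(T)$ is the expression in Equation 4. □

If every child has at least $K$ states, then $(K-1)r_iq_i\le KD_i$, and $S=C$ attains the minimum. In particular, the dimension given by Heckerman and Meek is correct for two classes. In the running example with $r_1=r_2=r$ and $r_3=2$,

$$d=\min\{2(K-1)r^2,\ (K-1)(2r-1)+Kr^2\}.$$

This is about half the dimension of the span when $r$ and $K$ are large.

## 4 An Approximation at Almost Every Distribution

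Suppose that we observe $N$ independent cases in which $\mathbf X$ has a fixed positive distribution and $Y$ has log odds $\lambda^*$, a point in the closure of $\Lambda$. Let $\Pi$ be the prior on $\Lambda$, and put

$$L(\lambda)=\sum_{l=1}^N\log p(y_l|\mathbf x_l,\lambda),\qquad \hat L=\sup_\Lambda L,\qquad M_N=\int e^{L}\,d\Pi.$$

For a network with an EBNC at each node and independent priors, the log marginal likelihood is a sum of terms $\log M_N$. It therefore suffices to treat one node. We use a standard reduction to the prior mass

$$v(\varepsilon)=\Pi\{\lambda:|\lambda-\lambda^*|\le\varepsilon\}.$$

**Lemma 2** *If $v(\varepsilon)\asymp\varepsilon^\beta(\log1/\varepsilon)^{\mu-1}$ as $\varepsilon\to0$, with $\mu\ge1$, then Equation 1 holds.*

**Proof:** The function $L$ is concave on the space of all log odds, and its gradient at $\lambda^*$ is $O_p(\sqrt N)$. With probability tending to one, each input configuration occurs in at least a fixed fraction of the cases. On this event, for $|\lambda-\lambda^*|\le1$ and $s=\sqrt N|\lambda-\lambda^*|$,

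$$-Gs-c_2s^2\le L(\lambda)-L(\lambda^*)\le Gs-c_1s^2,$$

where $G=O_p(1)$ and $c_1,c_2>0$. By concavity, with probability tending to one, the difference is at most $-c_1N/2$ outside this ball. Hence $\hat L-L(\lambda^*)=O_p(1)$.

Integrating over $s\le1$ gives $M_Ne^{-L(\lambda^*)}\ge e^{-G-c_2}v(N^{-1/2})$. For a matching upper bound, sum over the shells $j-1\le s<j$ and use $v(jN^{-1/2})\lesssim j^\beta v(N^{-1/2})$. □

**Theorem 2** *Let $d$ be given by Equation 4. There is a relatively open subset $\Lambda^\circ\subseteq\Lambda$ that is an analytic $d$-dimensional manifold and contains $\lambda(\theta)$ for almost every $\theta$.*

*(a) If the prior on $\theta$ has a density, then Equation 1 holds with $(\beta,\mu)=(d,1)$ for $\Pi$-almost every $\lambda^*$.*

*(b) Suppose that $\lambda^*\in\Lambda^\circ$, and that $\Pi$ has a smooth positive density $p(\phi)$ in local coordinates $\phi$ near $\lambda^*$. Then, at the maximum likelihood value $\hat\phi$,*

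$$\log M_N=L(\hat\phi)+\log p(\hat\phi)+\frac d2\log2\pi-\frac12\log\det\big(-\nabla^2L(\hat\phi)\big)+O_p(N^{-1}).$$

**Proof:** A semialgebraic set of dimension $d$ becomes an analytic $d$-dimensional manifold when a suitable closed semialgebraic set of smaller dimension is removed (Bochnak et al., 1998). Applied to $\exp\Lambda$, this defines $\Lambda^\circ$.

Near almost every $\theta$, the mapping has constant rank $d$. Therefore sets of $d$-dimensional volume zero have null preimages. In case (a), it follows that $\Pi$ is carried by $\Lambda^\circ$ and has a density there. Lebesgue's differentiation theorem gives $v(\varepsilon)\asymp\varepsilon^d$ at $\Pi$-almost every point, and Lemma 2 applies.

For (b), the part of the integral outside any fixed ball about $\lambda^*$ is exponentially negligible, as in Lemma 2. Inside a small ball, $L/N$ is a smooth function of $\phi$ and the empirical frequencies. At the true frequencies it has a unique, nondegenerate maximum. Laplace's expansion, with relative error $O(N^{-1})$, thus holds uniformly for nearby frequencies. □

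For the counterexample of Section 3, the BIC with dimension $64$ is consequently wrong by $\log N+O_p(1)$ at almost every distribution.

## 5 The Marginal Likelihood for Two Classes

Theorem 2 leaves out a null set of distributions, and this set matters when nested structures are compared. What happens there? We now answer the question completely for $K=2$ and Dirichlet priors.

With two classes, Equation 2 is linear in the log ratios

$$\log\frac{\theta(2|\mathbf x_P)}{\theta(1|\mathbf x_P)}\qquad\text{and}\qquad\log\frac{\theta_i(x|a,2)}{\theta_i(x|a,1)}.$$

Collect them in a vector $\kappa\in\mathbb R^I$, so that $\lambda=A\kappa$ for a zero-one matrix $A$. The $r_i$ coordinates that share a child $i$ and a context $a$ form a *block*. The coordinates from the table of $Y$ belong to no block. A block is *mixed* if it has both a positive and a negative entry.

Give all columns, including those of $Y$, independent Dirichlet priors with arbitrary positive hyperparameters. For a coordinate $j$ in a block, let $\gamma_j$ be the sum of the hyperparameters of its numerator and denominator. Write $\gamma(J)=\sum_{j\in J}\gamma_j$. The blocks are independent under the prior, and we first estimate their densities.

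**Lemma 3** *Consider values $\kappa$ of a block $b$ that lie in a fixed bounded set and have no zero entry. The prior density $\rho_b(\kappa)$ vanishes unless $\kappa$ is mixed. If it is mixed, put $\ell=\min_j|\kappa_j|$ and $m=\min(\max_j\kappa_j,\max_j(-\kappa_j))$. Then, for any fixed $c\ge2$,*

$$\rho_b(\kappa)\asymp\int_{\ell/c}^{cm}t^{-2}\prod_{j\in b}\min\big(1,t/|\kappa_j|\big)^{\gamma_j}\,dt.\tag{5}$$

**Proof:** Put $r=|b|$ and $z_j=e^{\kappa_j}-1$. The integrand changes by a bounded factor when $t$ or any $|\kappa_j|$ does. So the choice of $c$ is immaterial, and we may replace $\kappa$ by $z$ on the right side, including in $\ell$ and $m$.

If the first column is $p$, then the second is $(p_je^{\kappa_j})$, and it sums to one exactly when $p\cdot z=0$. A change of variables gives

$$\rho_b(\kappa)\asymp\int_{\text{simplex}}\delta(p\cdot z)\prod_jp_j^{\gamma_j-1}\,dp,$$

where $\delta$ is the Dirac delta. This vanishes unless $z$ is mixed. The integrand defines a homogeneous measure on the positive orthant. Up to factors bounded uniformly in $z$, we may therefore integrate over the shell $1/(8r)\le\max_jp_j\le1$ instead of the simplex.

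Substitute $p_j=tu_j/|z_j|$, where $u$ sums to one over the positive coordinates of $z$ and also over the negative coordinates. We obtain

$$\rho_b(\kappa)\asymp\int_0^\infty t^{-2}\prod_j\Big(\frac t{|z_j|}\Big)^{\gamma_j}\Pr\Big\{\frac1{8r}\le\max_j\frac{tu_j}{|z_j|}\le1\Big\}\,dt,$$

where the two parts of $u$ are independent Dirichlet vectors with parameters $\gamma_j$. Put $w_j=\min(1,|z_j|/t)$.

The probability vanishes unless $\ell/(8r)\le t\le rm$. It is always $\lesssim\prod_jw_j^{\gamma_j}$. To see this, split according to which coordinate is largest in each part. That coordinate is at least $1/r$, and we integrate the others over $u_j\le w_j$.

Conversely, let $\ell/2\le t\le m$. In each part, set aside a coordinate with the largest $|z_j|$, for which $w_j=1$. Require $w_j/(4r)\le u_j\le w_j/(2r)$ for all other coordinates. This has probability $\gtrsim\prod_jw_j^{\gamma_j}$. It makes every $tu_j/|z_j|$ at most one, and makes this ratio at least $1/(8r)$ where $|z_j|=\ell$.

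Since $w_jt/|z_j|=\min(1,t/|z_j|)$, the two bounds give Equation 5. □

For $J\subseteq I$, let $\operatorname{rk}(J)$ be the rank of the linear system $\kappa_J=0$, $A\kappa=0$. Equivalently, it is $|J|$ plus the rank of the columns of $A$ outside $J$.

**Definition** *A pattern for $\lambda^*$ is a pair $(\sigma,B)$. Here $\sigma\in\{-,0,+\}^I$ is the sign vector of a solution of $A\kappa=\lambda^*$, and $B$ is a set of blocks. Every block in $B$ must contain a zero of $\sigma$, and every block outside $B$ must be mixed. If $J$ is the zero set of $\sigma$, the cost of the pattern is*

$$\beta(J,B)=\operatorname{rk}(J)+\sum_{b\in B}\big(\gamma(b\setminus J)-1\big).\tag{6}$$

*We write $(\sigma,B)\preceq(\sigma',B')$ if $\sigma'$ agrees with $\sigma$ wherever $\sigma$ is nonzero, and $B'\subseteq B$.*

The next proof sorts coordinates by order of magnitude, in the manner of Weinberg's (1960) power counting. Kosta and Windisch (2024) give combinatorial formulas of a related kind for hyperplane arrangements.

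**Theorem 3** *Consider any two-class EBNC with independent Dirichlet priors, and any $\lambda^*$ in the closure of $\Lambda$. Let $\beta^*$ be the least cost of a pattern. Let $\mu$ be the largest number of patterns in a chain whose members all have cost $\beta^*$. Then*

$$\log M_N=\hat L-\frac{\beta^*}2\log N+(\mu-1)\log\log N+O_p(1).$$

**Proof:** By Lemma 2, it suffices to show that $v(\varepsilon)\asymp\varepsilon^{\beta^*}(\log1/\varepsilon)^{\mu-1}$. We may take $\varepsilon=2^{-n}$.

*Boundedness.* Call $\kappa$ admissible if each block has minimum at most zero and maximum at least zero. Every $\kappa$ obtained from a parameter $\theta$ is admissible. The last child in a topological order occurs in only one term of Equation 2. Differences within its blocks are thus differences of entries of $A\kappa$, and admissibility bounds these blocks by $2|A\kappa|$. Subtracting that term and repeating gives $|\kappa|\lesssim|A\kappa|$.

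Hence only a fixed cube $[-R,R]^I$ contributes to $v(\varepsilon)$. On this cube, the coordinates outside the blocks have densities $\asymp1$. By compactness, $A\kappa=\lambda^*$ has an admissible solution. Its sign vector and its unmixed blocks form a pattern, so patterns exist.

*Upper bound.* Fix an open orthant in which all blocks are mixed. Give coordinate $j$ the level $n_j=\lfloor\log_2(R/|\kappa_j|)\rfloor$. By Lemma 3,

$$\rho_b\asymp\sum_{n_b}2^{\,n_b-\sum_{j\in b}\gamma_j\max(n_b-n_j,0)},\tag{7}$$

where the integer $n_b$ runs from the level of $m$ to the level of $\ell$. Fix all the integers $n_j$ and $n_b$. For $k\ge1$, put

$$J_k=\{j:n_j\ge k\},\qquad B_k=\{b:n_b\ge k\}.$$

The range of $n_b$ implies that every block in $B_k$ meets $J_k$, and that every other block has entries of both signs outside $J_k$. The product over blocks of the chosen terms of Equation 7 has base-two logarithm

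$$-\sum_{k\ge1}\sum_{b\in B_k}\big(\gamma(b\setminus J_k)-1\big).$$

Next, consider the set of $\kappa$ with the given levels and with $|A\kappa-\lambda^*|\le2^{-n}$. Give each row of $A$ the level $n$. Each coordinate or row of level $k$ varies by $O(2^{-k})$ on this set. Choose a basis from these linear forms greedily, starting with the highest level. The number of chosen forms of level at least $k$ is $\operatorname{rk}(J_k)$ for $k\le n$, and $|J_k|$ for $k>n$. There are only finitely many bases, so the volume of the set is at most a constant times the product of the chosen widths.

The contribution of the fixed integers to $v(\varepsilon)$ is therefore

$$\lesssim\prod_{k\le n}2^{-\beta(J_k,B_k)}\prod_{k>n}2^{-\beta_0(J_k,B_k)},\tag{8}$$

where $\beta_0$ is Equation 6 with $|J|$ in place of $\operatorname{rk}(J)$. A block in $B_k$ contributes $|b\cap J_k|-1+\gamma(b\setminus J_k)>0$ to $\beta_0$. So $\beta_0(J_k,B_k)>0$ unless both sets are empty.

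Suppose that the set is nonempty and that $(J_k,B_k)=(J,B)$ for $k_1\le k\le k_2\le n$. We claim that, if $k_2-k_1$ exceeds a constant, then $B$ and the signs of the orthant outside $J$ form a pattern with zero set $J$. A point $\kappa$ of the set solves $\kappa_J=0$, $A\kappa=\lambda^*$ with residual $O(2^{-k_2})$, while its other coordinates exceed $R2^{-k_1}$ in size. There are finitely many such systems. The inconsistent ones have residuals bounded away from zero. For the consistent ones, the distance to a solution is at most a constant times the residual. So an exact solution exists with the same signs outside $J$, which proves the claim.

We now sum Expression 8. The decreasing sequence $(J_k,B_k)$ determines the levels. Its first $n$ terms are specified by one of finitely many chains, together with run lengths that sum to $n$. Factor out $2^{-n\beta^*}$. Runs that are not patterns have bounded length. Runs of cost greater than $\beta^*$ give convergent geometric sums. At most $\mu$ runs remain, and their lengths can then be chosen in $O(n^{\mu-1})$ ways. The terms with $k>n$ also give convergent geometric sums, because $\beta_0>0$. Summing over orthants yields $v(2^{-n})\lesssim2^{-n\beta^*}n^{\mu-1}$.

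*Lower bound.* Take a chain $(\sigma^1,B^1)\prec\dots\prec(\sigma^\mu,B^\mu)$ of cost $\beta^*$, with zero sets $J^s$ and corresponding solutions $\kappa^s$. Put $J^{\mu+1}=B^{\mu+1}=\emptyset$. Choose a vector $\tau$ with support $J^\mu$ such that every block of $\kappa^\mu+\tau$ is mixed. This is possible because each unmixed block contains a zero and has at least two entries.

For $1\le s\le\mu$, let $W_s=\{w:Aw=0,\ w_{J^s}=0\}$, which has codimension $\operatorname{rk}(J^s)$. Put $W_0=0$ and $W_{\mu+1}=\mathbb R^I$, and choose complements so that $W_s=W_{s-1}\oplus U_s$. Fix a small $\eta>0$. Take scales $\delta_1,\dots,\delta_{\mu+1}$ with $\delta_1=1$, $\delta_{\mu+1}=\eta\varepsilon$, and $\delta_{s+1}/\delta_s\le\eta$. Consider the points

$$\kappa=\kappa^1+\sum_{s=2}^\mu\delta_s(\kappa^s-\kappa^{s-1})+\delta_{\mu+1}\tau+\sum_{s=1}^{\mu+1}\delta_sw_s,\qquad w_s\in U_s,\ |w_s|\le\eta.$$

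They satisfy $|A\kappa-\lambda^*|\le\varepsilon$. They fill a volume

$$\asymp\prod_{s=1}^{\mu+1}\delta_s^{\dim U_s}=\prod_{s=1}^\mu(\delta_{s+1}/\delta_s)^{\operatorname{rk}(J^s)}.$$

Let $s(j)$ be the first $s$ with $j\notin J^s$, and let $s(b)$ be the first $s$ with $b\notin B^s$. For small $\eta$, we have $|\kappa_j|\asymp\delta_{s(j)}$, and $\kappa$ has the signs of $\kappa^\mu+\tau$. The two conditions on a pattern give $\ell\lesssim\delta_{s(b)}\lesssim m$ in block $b$.

With $c$ large, we may thus restrict the variable $t_b$ of Equation 5 to $[\delta_{s(b)},2\delta_{s(b)}]$. This interval contributes

$$\asymp\prod_{s<s(b)}(\delta_{s+1}/\delta_s)^{\gamma(b\setminus J^s)-1}.$$

The resulting region of pairs $(\kappa,(t_b))$ therefore has mass $\asymp\prod_{s=1}^\mu(\delta_{s+1}/\delta_s)^{\beta^*}\asymp\varepsilon^{\beta^*}$.

Consecutive patterns differ, so each of $\delta_2,\dots,\delta_\mu$ is the scale of some $\kappa_j$ or $t_b$. Letting these scales range over powers of $\eta$ gives $\gtrsim(\log1/\varepsilon)^{\mu-1}$ disjoint regions. This proves the lower bound. □

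In feature selection, some arcs out of $Y$ are superfluous. The leading coefficient then has a simple form.

**Corollary 1** *Let $K=2$, let all hyperparameters be at least $1/2$, and let $C_0\subseteq C$. For almost every true parameter of the network in which the arcs from $Y$ to $C\setminus C_0$ are deleted, the coefficient for the full network is*

$$\beta^*=\min_{C_0\subseteq S\subseteq C}\Big\{h(S)+\sum_{i\in C\setminus S}D_i\Big\}.\tag{9}$$

**Proof:** The log odds of the smaller network are analytic in its parameters and span $H(C_0)$. For almost every parameter, then, any span of columns of $A$ that contains $\lambda^*$ contains $H(C_0)$.

Let $g$ be the function of Lemma 1 with $\Omega$ the set of blocks and $V_0=H(\emptyset)$. Given a pattern, let $T$ be the set of blocks on which $\sigma$ vanishes. Because $\operatorname{rk}$ is monotone and $\gamma_j\ge1$, the cost is at least $g(T)$. By the preceding paragraph, removing the blocks of $C_0$ from $T$ does not increase $g$. Among sets of the remaining blocks, the relabeling argument of Theorem 1 shows that the minimum of $g$ is the right side of Equation 9. This bounds $\beta^*$ from below.

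Conversely, let $S$ attain the minimum, and keep only the arcs from $Y$ to $S$. Use the true tables for $Y$ and $C_0$, and tables that do not depend on $y$ for $S\setminus C_0$. The log odds are then $\lambda^*$. The two columns in each context of $C_0$ differ, so the image of the Jacobian contains $H(C_0)$. Each block of $S\setminus C_0$ adds the image of one hyperplane.

By Lemma 1 with $V_0=H(C_0)$, and by the minimality of $S$, suitable tables give rank $h(S)$. The mapping is then a submersion into $H(S)$, so an $\varepsilon$-ball has prior mass $\gtrsim\varepsilon^{h(S)}$. For each $i\in C\setminus S$, the log ratios of $X_i$ are all $O(\varepsilon)$ with probability $\gtrsim\varepsilon^{D_i}$. Multiplying these bounds gives the reverse inequality. □

For example, take the running example with $K=r_3=2$ and $r_1=r_2=r$. Add a binary $X_4$ with parents $X_3$ and $Y$, and let $C_0=\{4\}$. Then $d=2r^2+2$, whereas $\beta^*=r^2+2r+2$. For large $r$, BIC charges almost twice the correct penalty.

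For $r=2$ and uniform priors, both numbers equal $10$, but BIC still fails. If one, two, or three blocks of $X_3$ vanish, then $g(T)\ge11$. The patterns of cost $10$ have just two zero sets: the union of the blocks of $X_1,X_2,X_3$, and the empty set. A solution of the first kind can be perturbed into one of the second. Hence $\mu=2$, and BIC misses a term $\log\log N$.

## 6 The Marginal Likelihood for Three Classes

Theorem 3 involves only linear algebra, and it makes $\beta^*$ an integer under uniform priors. Can we expect the same for more classes? We show that we cannot.

Let $f$ be a nonzero real polynomial mapping with $f(0)=0$. There are a rational $\beta_f>0$ and an integer $\mu_f\ge1$ such that

$$\operatorname{vol}\{z\in U:|f(z)|\le\varepsilon\}\asymp\varepsilon^{\beta_f}(\log1/\varepsilon)^{\mu_f-1}$$

for every sufficiently small ball $U$ about the origin (Arnold et al., 1988; Watanabe, 2009). These numbers are the *real log canonical threshold* of $f$ at the origin and its multiplicity. We encode $f$ one arithmetic operation at a time, as in the universality theorem of Mnëv (1988).

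**Theorem 4** *Consider the running example with $K=r_3=3$, $r_1=r_2=r$, and uniform priors. For every $f$ as above, there are $r$, a point $\lambda^*\in\Lambda$, and an integer $k$ such that Equation 1 holds with $(\beta,\mu)=(k+\beta_f,\mu_f)$.*

**Proof:** We treat the odds of classes 2 and 3 against class 1 as points of $\mathbb R^2$, multiplied coordinatewise. Put $\mathbf1=(1,1)$.

*Reduction to a system of equations.* For each configuration $(i,j)$ of $(X_1,X_2)$, which we call a cell, choose an affine subspace $E_{ij}\subseteq\mathbb R^2$ through $\mathbf1$. Choose three points $Q^1_{ij},Q^2_{ij},Q^3_{ij}$ near $\mathbf1$, with mean $\mathbf1$ and affine hull $E_{ij}$. In the true network, let $Y,X_1,X_2$ be independent and uniform. Given the cell, let $X_3=x$ have probability $1/3$ in class 1, and probabilities $Q^x_{ij}/3$ in classes 2 and 3. The true odds are then $Q^x_{ij}$.

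For a general parameter, the odds given the cell alone factor as $Z=S_iT_j$, with $T_1=\mathbf1$. For fixed class-1 columns of $X_1$ and $X_2$, the remaining columns of $Y,X_1,X_2$ correspond diffeomorphically to $(S,T)$. In logit and logarithmic coordinates, this change of variables is triangular with determinant one. Averaging over the fixed columns shows that $(S,T)$ has a positive continuous density.

Given $(S,T)$, the cells are independent. In one cell, let $p=\theta_3(\cdot|i,j,1)$. The condition $|\lambda-\lambda^*|\le\varepsilon$ says that the other two columns agree with $(p_xQ^x_{ij}/Z)_x$ within factors $e^{\pm\varepsilon}$. Given $p$, this has probability $O(\varepsilon^4)$. It is impossible unless $|Z-\sum_xp_xQ^x_{ij}|=O(\varepsilon)$. It has probability $\gtrsim\varepsilon^4$ when $p$ is near uniform and this distance is at most a small multiple of $\varepsilon$.

The affine map $p\mapsto\sum_xp_xQ^x_{ij}$ has rank $\dim E_{ij}$. Integrating over $p$, the probability for the cell is thus $O(\varepsilon^{4+\dim E_{ij}})$, and it vanishes unless $Z$ is within $O(\varepsilon)$ of the convex hull of the $Q^x_{ij}$. A matching lower bound holds when $Z$ is sufficiently near $\mathbf1$ and within a small multiple of $\varepsilon$ of $E_{ij}$.

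Put $k_0=\sum_{ij}(4+\dim E_{ij})$. We conclude that $v(\varepsilon)$ is bounded above and below by constant multiples of quantities

$$\varepsilon^{k_0}\operatorname{vol}\{(S,T)\in\mathcal N:\operatorname{dist}(S_iT_j,E_{ij})\le c\varepsilon\text{ for all }i,j\},\tag{10}$$

where $\mathcal N$ is a neighborhood of the all-ones point. The two bounds use different $c$ and $\mathcal N$. Both neighborhoods can be made arbitrarily small by taking the points $Q^x_{ij}$ close to $\mathbf1$.

*Encoding $f$.* Take $E_{ii}=\{\mathbf1\}$ for all $i$. These equations say that $S_1=\mathbf1$ and $T_j=1/S_j$. Write $S_i=(u_i,w_i)$. Each off-diagonal cell may now carry no equation, or one homogeneous linear equation in $u_i/u_j-1$ and $w_i/w_j-1$. In particular, a copying equation $u_i=u_j$ or $w_i=w_j$ can go in either $(i,j)$ or $(j,i)$. The equation $u_i=w_i$ can go in $(i,1)$.

Say that index $i$ *holds* a function $\psi(z)$ if the equations force $S_i=(\psi,\psi)$. Index 1 holds the constant $1$. For each variable $z_l$, introduce an index with the single equation $w_i=u_i$, and define $z_l=u_i-1$.

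Suppose that $\psi_1,\psi_2,\psi_3$ are held and $t$ is real. Put

$$\psi=\psi_3\big(1+t(\psi_1/\psi_2-1)\big).$$

We introduce three further indices.

1. Two copying equations set $S_i=(\psi_2,\psi_3)$.
2. A copying equation and $w_{i'}/w_i-1=t(u_{i'}/u_i-1)$ set $S_{i'}=(\psi_1,\psi)$.
3. The equations $w_{i''}=w_{i'}$ and $u_{i''}=w_{i''}$ make $i''$ hold $\psi$.

Each of these indices uses one new cell above the diagonal, for a copying equation, and one below it. So no cell is used twice.

Taking $\psi_2=1$ and $t=1$ gives products. Taking $\psi_3=\psi_2$ gives affine combinations. Every polynomial with constant term one is an affine combination of products of the $1+z_l$, so each can be held after finitely many steps. We may assume that the components $f_m$ of $f$ are distinct and nonzero. For the index $i$ that holds $1+f_m$, put the equation $u_i=1$ in the unused cell $(1,i)$. All remaining cells carry no equation.

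Apart from these final equations, each equation solves for one new coordinate with nonzero derivative. Let $k_1$ be the number of such defining equations. Their residuals, together with $z$, form analytic coordinates near the all-ones point. The residual of the final equation for $f_m$ differs from $\pm f_m(z)$ by at most a constant times the size of the defining residuals. The volume in Expression 10 is therefore $\asymp\varepsilon^{k_1+\beta_f}(\log1/\varepsilon)^{\mu_f-1}$. Lemma 2 completes the proof, with $k=k_0+k_1$. □

For instance, $f(z)=z^m$ gives $\beta=k+1/m$. A formula valid at every three-class distribution would have to compute the threshold of every real polynomial system.

## 7 A Polynomial-Time Method for Computing Dimension

Both procedures of Heckerman and Meek have worst-case cost exponential in the number of inputs. Equation 4 is an instance of the selection problem of Rhys (1970), which reduces to a minimum cut.

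**Theorem 5** *Suppose that the tables of $Y$ and its children have $t$ entries in total. Then $d$ can be computed from one minimum cut in a graph with $O(t)$ vertices and arcs. The same holds for the coefficient in Equation 9.*

**Proof:** Take a source, a sink, a vertex for each $i\in C$, and a vertex for each $U\in\mathcal U(C)$ that is not contained in $P$. Join the source to $i$ with capacity $KD_i$. Join $i$ to each such $U\subseteq F_i$ with infinite capacity. Join $U$ to the sink with capacity $(K-1)\prod_{j\in U}(r_j-1)$. Since $2^{|F_i|}\le r_iq_i$, the graph has size $O(t)$.

Consider the cuts for which $S$ is the set of children on the source side. By Equation 3, the cheapest has capacity

$$(K-1)\big(h(S)-h(\emptyset)\big)+K\sum_{i\in C\setminus S}D_i.$$

Adding $(K-1)h(\emptyset)$ to the minimum cut gives $d$. For Equation 9, omit the factors $K$ and $K-1$, and give the arcs from the source to $C_0$ infinite capacity. □

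The dependence on table size is unavoidable unless #P-hard problems can be solved in polynomial time. Given a graph with $n$ vertices and $m\ge1$ edges, take $K=2$ and one binary root for each vertex. For each edge, add a binary leaf whose parents are $Y$ and the roots not on that edge. By Equations 3 and 4, the number of vertex covers is $2^n+m2^{n-2}-d$. Counting vertex covers is #P-complete (Valiant, 1979).
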